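\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[a4paper,margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\VR}{\mathrm{VR}}
\newcommand{\dist}{\operatorname{dist}}

\title[A direct proof of the Hopf topological criterion]{The Hopf Topological Criterion via a Single Loop: A Direct Proof of the Persistence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the persistence bounds with which Barrios, Ech\'avez and \'Alvarez detect a supercritical Hopf bifurcation from a scalar time series. A loop through the data follows the reconstructed periodic orbit. This loop cannot be filled as long as every Vietoris--Rips triangle stays within the reach of the orbit, because the nearest-point projection would then fill the orbit itself. The proof uses the triangle inequality, compactness and the basic properties of homology. It needs no reconstruction theorem, \v{C}ech complex, nerve lemma or stability theorem. Under the original hypotheses it improves every constant in the bounds, and one further identity gives the optimal coefficient $\sqrt3$ of the reach.
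\end{abstract}

\maketitle

\section{Introduction}

In a supercritical Hopf bifurcation, an attracting equilibrium gives way to an attracting periodic orbit \cite{Kuznetsov}. When only a scalar signal is recorded, delay coordinates make this change visible as a change of shape \cite{Takens}: the data cluster near a point before the transition and near a closed curve after it. The length of the longest bar in one-dimensional persistent homology is a natural statistic for telling these shapes apart.

Barrios, Ech\'avez and \'Alvarez \cite[Theorem~1]{BEA} made this precise. They bound the statistic from above on the equilibrium side, and from below on the periodic side in terms of the reach of the curve, the sampling density and the size of the perturbation. Their proof combines four results. The theorem of Niyogi, Smale and Weinberger \cite{NSW} recovers the curve from a union of balls. The persistent nerve lemma \cite{ChazalOudot} replaces the balls by \v{C}ech complexes. The Euclidean \v{C}ech--Rips comparison \cite{deSilvaGhrist} passes to Vietoris--Rips complexes. Finally, the stability of persistence diagrams \cite{CCGMO} transfers the bound from an ideal sample to the observed one.

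Other general tools apply to such data. Homology inference from neighborhoods of a sample \cite{ChazalOudot}, recently used for limit sets by Anastassiou and Virk \cite{AV}, handles noise directly but still passes through nerves. There are also theorems that recover the whole homotopy type of a shape from a Vietoris--Rips complex \cite{ALS,Kim}. A lower bound for the longest bar asks for much less: one cycle that appears early and survives for a long time.

We construct that cycle in the observed data and check its survival directly. The devices involved are known. The affine map from a Vietoris--Rips complex to Euclidean space is the shadow projection of Chambers, de Silva, Erickson and Ghrist \cite{CdSEG}. The closest precedent is the work of Adams and Mirth \cite{AdamsMirth}, who compose it with the nearest-point projection to study metric thickenings at scales below the reach. Curves are replaced by loops through sample points in the work of Virk \cite{Virk} and of Kawamura, Majhi and Mitra \cite{KMM}. Perea and Harer \cite{PereaHarer} already bound the maximum persistence of sliding-window embeddings from below by projecting to a circle.

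Our contribution is the observation that these devices prove the full theorem of \cite{BEA} with none of the four results above. Only triangles matter for first homology, and for triangles the triangle inequality alone gives a better constant than the one required.

\section{Mathematical Background}\label{sec:background}

This section contains everything that the proof uses.

\subsection{Persistent homology}

Homology is taken with coefficients in $\mathbb F_2$, and a simplicial complex is identified with its geometric realization. Write $S^1=\mathbb R/\mathbb Z$. A loop $c\colon S^1\to Z$ in a space $Z$ has a class $[c]\in H_1(Z)$, the image of the nonzero element of $H_1(S^1)\cong\mathbb F_2$. Homotopic loops have the same class, and a simplicial complex has the same first homology as its $2$-skeleton \cite[Chapter~2]{Hatcher}.

For a finite set $X\subset\mathbb R^m$ and $\varepsilon\ge0$, the simplices of the \emph{Vietoris--Rips complex} $\VR(X,\varepsilon)$ are the nonempty subsets of $X$ of diameter at most $\varepsilon$. The spaces $H_1(\VR(X,\varepsilon))$, with the maps induced by inclusion, decompose into intervals $[b,d)$, called \emph{bars}. The pairs $(b,d)$ form the \emph{persistence diagram} $D^{(1)}(X)$. By this definition, for $\varepsilon_1\le\varepsilon_2$ the rank of
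\begin{equation}\label{eq:map}
H_1(\VR(X,\varepsilon_1))\longrightarrow H_1(\VR(X,\varepsilon_2))
\end{equation}
is the number of bars that contain $[\varepsilon_1,\varepsilon_2]$.

\subsection{Hausdorff distance and reach}\label{subsec:reach}

For nonempty compact sets $A,B\subset\mathbb R^m$, the bound $d_H(A,B)\le r$ on the Hausdorff distance means that each point of either set is within distance $r$ of a point of the other.

The \emph{reach} $R=\operatorname{rch}(M)$ of a compact set $M\subset\mathbb R^m$ is the largest radius for which every point $y$ of the open tube
\[
T=\{y\in\mathbb R^m:\dist(y,M)<R\}
\]
has exactly one nearest point $\pi(y)$ in $M$ \cite{Federer}. If $R>0$, the map $\pi\colon T\to M$ fixes $M$ pointwise. It is also continuous. Indeed, if $y_k\to y$ in $T$, then every subsequential limit $p\in M$ of $\pi(y_k)$ satisfies $\|y-p\|=\lim\dist(y_k,M)=\dist(y,M)$, so $p=\pi(y)$. Since $M$ is compact, $\pi(y_k)\to\pi(y)$.

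\section{Hopf's Topological Criterion}\label{sec:criterion}

\subsection{Setup}

Let $\dot x=f(x,\mu)$ be a smooth family of systems, observed through a scalar signal. Fix a delay $\tau$ and a dimension $m$. The delay-coordinate map $\Phi_\mu$ sends a state to the vector in $\mathbb R^m$ of its observations at times $0,-\tau,\dots,-(m-1)\tau$. The finite, possibly noisy, set of delay vectors obtained from the measurements is denoted by $\widetilde X_\mu$.

\subsection{Dominant topological functional}

\begin{definition}[Dominant topological functional \cite{BEA}]
Set
\[
\widetilde{\mathcal H}(\mu):=\max\{d-b:(b,d)\in D^{(1)}(\widetilde X_\mu)\},
\]
the maximum being $0$ if there are no bars.
\end{definition}

\subsection{Topological detection criterion}

The hypotheses are those of \cite{BEA}.

\medskip\noindent
\textbf{(H1) (Supercritical attracting-set regime).}
A supercritical Hopf bifurcation takes place at $\mu_c$. For the nearby parameters under consideration, the attracting set $A_\mu$ is an equilibrium if $\mu<\mu_c$ and a periodic orbit if $\mu>\mu_c$, and $\Phi_\mu$ embeds it in $\mathbb R^m$. Thus $M_\mu:=\Phi_\mu(A_\mu)$ is a point in the first case and a simple closed curve in the second.

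\medskip\noindent
\textbf{(H2) (Sampling density on the periodic side).}
If $\mu>\mu_c$, then $R_\mu:=\operatorname{rch}(M_\mu)>0$, and $P_\mu\subset M_\mu$ is a finite set with
\[
d_H(P_\mu,M_\mu)\le\delta_\mu<\tfrac12\sqrt{\tfrac3{10}}\,R_\mu .
\]
If $\mu<\mu_c$, then $P_\mu=M_\mu$.

\medskip\noindent
\textbf{(H3) (Finite-data perturbation).}
The observed cloud satisfies $d_H(P_\mu,\widetilde X_\mu)\le q_\mu$.

\medskip
In the next statement, the outer inequalities are those of \cite[Theorem~1]{BEA}. The middle terms are what the proof gives.

\begin{theorem}[Hopf topological criterion]\label{thm:hopf}
Assume \textnormal{(H1)--(H3)}.
\begin{enumerate}
\item[(i)] If $\mu<\mu_c$, then $\widetilde{\mathcal H}(\mu)\le 2q_\mu\le4q_\mu$.
\item[(ii)] If $\mu>\mu_c$, then $\eta_\mu^{\mathrm{geom}}:=2\bigl(\sqrt{3/10}\,R_\mu-2\delta_\mu\bigr)$ is positive, and
\begin{equation}\label{eq:bound}
\widetilde{\mathcal H}(\mu)\ \ge\ \tfrac32(R_\mu-q_\mu)-2(\delta_\mu+q_\mu)\ \ge\ \eta_\mu^{\mathrm{geom}}-4q_\mu .
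\end{equation}
In particular, if $\eta_\mu^{\mathrm{geom}}>4q_\mu$, the observed cloud has a one-dimensional class of persistence at least $\eta_\mu^{\mathrm{geom}}-4q_\mu>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We omit the subscript $\mu$ and write $X=\widetilde X_\mu$.

(i) The set $X$ lies in a closed ball of radius $q$. Hence $\VR(X,\varepsilon)$ is a full simplex for $\varepsilon\ge2q$, and every bar is contained in $[0,2q)$.

(ii) The positivity of $\eta^{\mathrm{geom}}$ is part of (H2). The second inequality in \eqref{eq:bound} reads $\frac32R-2\delta-\frac72q\ge\sqrt{6/5}\,R-4\delta-4q$, and holds term by term. For the first, we may assume that the middle term of \eqref{eq:bound} is positive. It then suffices to show that the map \eqref{eq:map} is nonzero whenever
\[
2(\delta+q)<\varepsilon_1<\varepsilon_2<\tfrac32(R-q),
\]
since this gives a bar of length at least $\varepsilon_2-\varepsilon_1$. By (H2) and (H3), each point of $X$ is within $q$ of $M$, and each point of $M$ is within $\delta+q$ of $X$. Let $\pi\colon T\to M$ be the projection of Section~\ref{subsec:reach}.

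\smallskip
\emph{Step 1: every triangle lies in the tube.}
Let $K$ be the $2$-skeleton of $\VR(X,\varepsilon_2)$. Let $F\colon K\to\mathbb R^m$ send each vertex to itself and be affine on each simplex. A point of $F(K)$ is a convex combination $y=\lambda_1v_1+\lambda_2v_2+\lambda_3v_3$ of points of $X$ at mutual distances at most $\varepsilon_2$. Label them so that $\lambda_1\ge\frac13$. Then
\begin{equation}\label{eq:triangle}
\|y-v_1\|\le(\lambda_2+\lambda_3)\,\varepsilon_2\le\tfrac23\varepsilon_2<R-q .
\end{equation}
As $v_1$ is within $q$ of $M$, we get $y\in T$. So $\pi\circ F\colon K\to M$ is defined and continuous.

\smallskip
\emph{Step 2: a loop follows the curve.}
Let $\gamma\colon S^1\to M$ be a homeomorphism. By uniform continuity, choose $n$ so that each arc $\gamma([\frac in,\frac{i+1}n])$ has diameter at most $\varepsilon_1/2-(\delta+q)$. Pick $x_i\in X$ within $\delta+q$ of $\gamma(\frac in)$, with $x_n=x_0$. For $t\in[\frac in,\frac{i+1}n]$, both $x_i$ and $x_{i+1}$ lie in the closed ball of radius $\varepsilon_1/2$ about $\gamma(t)$. They are therefore equal or joined by an edge of $\VR(X,\varepsilon_1)$. Let $c$ be the loop in the $1$-skeleton of $\VR(X,\varepsilon_1)$ that moves linearly from $x_i$ to $x_{i+1}$ during $[\frac in,\frac{i+1}n]$. Since balls are convex,
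\begin{equation}\label{eq:close}
\|F(c(t))-\gamma(t)\|\le\varepsilon_1/2<R\qquad\text{for all }t\in S^1.
\end{equation}

\smallskip
\emph{Step 3: the loop survives.}
By \eqref{eq:close}, the segment from $\gamma(t)$ to $F(c(t))$ lies in $T$. Hence
\[
(s,t)\longmapsto\pi\bigl((1-s)\gamma(t)+sF(c(t))\bigr),\qquad 0\le s\le1,
\]
is a homotopy in $M$ from $\gamma$ to $\pi\circ F\circ c$. Thus $(\pi\circ F)_*[c]=[\gamma]$, which is nonzero because $\gamma$ is a homeomorphism. It follows that $[c]\ne0$ in $H_1(K)=H_1(\VR(X,\varepsilon_2))$. Since $c$ lies in $\VR(X,\varepsilon_1)$, the map \eqref{eq:map} is nonzero.
\end{proof}

The rest of this section is not needed for Theorem~\ref{thm:hopf}. It shows that the same proof gives the best coefficient of the reach once \eqref{eq:triangle} is replaced by the variance identity familiar from proofs of Jung's theorem.

\begin{corollary}[Sharper bound on the periodic side]\label{cor:sharp}
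Under \textnormal{(H1)--(H3)}, for $\mu>\mu_c$,
\[
\widetilde{\mathcal H}(\mu)\ge\sqrt3\,(R_\mu-q_\mu)-2(\delta_\mu+q_\mu).
\]
\end{corollary}

\begin{proof}
Repeat the argument with $2(\delta+q)<\varepsilon_1<\varepsilon_2<\sqrt3\,(R-q)$. In Step~1 we have $\sum_j\lambda_j(v_j-y)=0$, so expanding the squares gives
\[
\sum_j\lambda_j\|v_j-y\|^2=\sum_{j<k}\lambda_j\lambda_k\|v_j-v_k\|^2\le\frac{1-\sum_j\lambda_j^2}{2}\,\varepsilon_2^2\le\frac{\varepsilon_2^2}3 .
\]
Some $v_j$ is therefore within $\varepsilon_2/\sqrt3<R-q$ of $y$, and again $y\in T$. Steps~2 and~3 are unchanged, because $\varepsilon_1/2<R$ still holds.
\end{proof}

\begin{remark}[Optimality for the Hopf normal form]\label{rem:optimal}
Consider $\dot z=(\mu+i\omega)z-z|z|^2$ with $\mu,\omega>0$, observed through $\operatorname{Re}z$, with $m=2$ and $\omega\tau$ equal to a right angle. Then $M_\mu$ is a round circle of radius and reach $R=\sqrt\mu$. Let $\widetilde X_\mu=P_\mu$ consist of $N$ equally spaced points, where $N$ is a large multiple of $3$, and let $\theta$ be the central angle between neighbors. The hypotheses hold with $q=0$ and $\delta=2R\sin(\theta/4)$.

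Adamaszek \cite{Adamaszek} proved that, for $k\ge1$, the clique complex of the $k$-th power of the $N$-cycle is homotopy equivalent to a circle if $k<N/3$ and is simply connected otherwise. These are the Vietoris--Rips complexes of our sample from the scale $2R\sin(\theta/2)$ at which edges first appear, and $k=N/3$ corresponds to the scale $\sqrt3R$. Every bar therefore lies between these two scales. With Corollary~\ref{cor:sharp}, this gives
\[
\sqrt3R-2\delta\ \le\ \widetilde{\mathcal H}(\mu)\ \le\ \sqrt3R-2\delta\cos(\theta/4).
\]
Letting $N\to\infty$ shows that the coefficient $\sqrt3$ of $R$ cannot be increased and that, with this coefficient fixed, $2\delta$ cannot be replaced by a smaller multiple of $\delta$.
\end{remark}

\begin{remark}[Role of the hypotheses]
The upper bound on $\delta_\mu$ in (H2) serves only to make $\eta_\mu^{\mathrm{geom}}$ positive. The curve is never differentiated. The reach enters only through the existence of a continuous retraction of the tube $T$ onto the curve.
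\end{remark}

\section{Conclusions and Future Directions}

\subsection*{Summary of findings}
On the equilibrium side, the criterion is a bound on the diameter of the data. On the periodic side, it follows from one loop and one straight-line homotopy. Both arguments work in the observed cloud itself, so no persistence diagrams have to be compared. The finite-resolution and Gaussian-noise corollaries of \cite{BEA} use only the statement of the theorem, and they apply as before.

\subsection*{Scope and limitations}
The proof exhibits one long bar, which is all that the criterion asserts. It does not determine the other bars or the homotopy type of the complex. It also says nothing about the derivative-based estimator of the critical parameter studied in \cite{BEA}.

\subsection*{Future directions}
Remark~\ref{rem:optimal} concerns noise-free samples. We have not determined the best lower bound as a joint function of $R_\mu$, $\delta_\mu$ and $q_\mu$.

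\end{document}
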